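\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cl}{\mathcal L}
\newcommand{\cd}{\mathcal D}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\fmax}{\mathcal F_{\max}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\ev}{\mathrel{|}\joinrel\sim}
\newcommand{\sev}{\ev_{\leq}}
\newcommand{\tle}{\trianglelefteq}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\title{Infinitary Nonmonotonic Inference\\ via Entrenchment on Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Georgatos's representation of preferential inference by partial
entrenchment to arbitrary sets of premises and to any compact Tarskian logic.
The maxiconsistent inference operations of continuous partial entrenchments on
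sets are exactly the distributive operations of Freund and Lehmann, a class for
which preferential models are incomplete. Over classical logic, the distributive
operations that are rationally monotonic for single sentences correspond
bijectively to the connected entrenchments satisfying a limit assumption.
\end{abstract}

\section{Introduction}

The premises of a defeasible argument need not fit into one sentence. They may
form a first-order theory, or the whole belief set of another agent. For a
compact monotonic logic this makes no difference, since each conclusion rests on
finitely many premises. In a nonmonotonic logic any further premise may defeat a
conclusion, and inference from infinite sets is not determined by inference from
finite ones.

The finite case is well understood. Kraus, Lehmann and Magidor~\cite{KLM} showed
that system $\mathbf P$ describes the consequence relations of smooth
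preferential models. Georgatos~\cite{G99} gave a second description, over
classical propositional logic. A \emph{partial entrenchment} is a preorder on
sentences. Its maximal filters consistent with a premise yield the extensions of
that premise, and \emph{maxiconsistent inference} retains what all extensions
share. He proved that the relations so obtained are exactly those satisfying
$\mathbf P$, and that each comes from a unique \emph{weakly disjunctive} partial
entrenchment. His procedure uses the negation of the premise, and for that reason
he restricts it to finitely many premises.

The counterpart of $\mathbf P$ for arbitrary premise sets is the class of
\emph{distributive} operations of Makinson~\cite{Mak} and Freund and
Lehmann~\cite{FL}. Its rules are shown in Table~\ref{rules}. Here the theorem of
Kraus, Lehmann and Magidor fails: Schlechta~\cite{Sch} found a distributive
operation that no classical preferential model defines. Representation theorems
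were obtained under additional assumptions. Freund~\cite{Fre} assumes
supracompactness. Schlechta~\cite{Sch}, Freund and Lehmann~\cite{FL}, and
Kaluzhny and Lehmann~\cite{KL} assume \emph{deductivity}, or infinite
conditionalization,
\[C(X\cup Y)\subseteq\Cn(X\cup C(Y)),\]
and Lehmann~\cite{Leh} assumes an analogue of it. Freund and Lehmann point to
``the lack of a representation theorem for distributive operations'' as a sign
that this class is less well behaved than the others~\cite[Section~2]{FL}. We
know of no later representation of the whole class.

\begin{table}[t]
\caption{System $\mathbf P$ for sets of sentences, and Infinite And. Here
$X\land Y=X\cup Y$ and $X\lor Y=\Cn(X)\cap\Cn(Y)$.}
\label{rules}
\begin{center}
\fbox{\small
\begin{tabular}{cl}
$\dfrac{X\vdash Y}{X\ev Y}$ & (Supraclassicality)\\[3ex]
$\dfrac{X\equiv Y\qquad X\ev Z}{Y\ev Z}$ & (Left Logical Equivalence)\\[3ex]
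$\dfrac{X\ev Y\qquad Y\vdash Z}{X\ev Z}$ & (Right Weakening)\\[3ex]
$\dfrac{X\ev Y\qquad X\ev Z}{X\ev Y\land Z}$ & (And)\\[3ex]
$\dfrac{X\ev Y\qquad X\land Y\ev Z}{X\ev Z}$ & (Cut)\\[3ex]
$\dfrac{X\ev Y\qquad X\ev Z}{X\land Y\ev Z}$ & (Cautious Monotonicity)\\[3ex]
$\dfrac{Z\land X\ev V\qquad Z\land Y\ev V}{Z\land(X\lor Y)\ev V}$ & (Or)\\[3ex]
\hline\\[-1ex]
$\dfrac{X\ev\beta\ \text{ for all }\beta\in Y}{X\ev Y}$ & (Infinite And)\\[2ex]
\end{tabular}}
\end{center}
\end{table}

We show that entrenchment, unlike preferential models, remains complete when the
premises are infinite. To this end we order sets of sentences and define
extensions without using any connective. The results are the following.
\begin{enumerate}
\item Over any compact Tarskian logic, an operation is distributive if and only
if it is the maxiconsistent inference of a \emph{continuous} partial entrenchment
on sets. Exactly one such entrenchment is weakly disjunctive
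(Theorem~\ref{main}). This follows from a result about relations,
Theorem~\ref{relations}, which has Georgatos's theorem as a special case.
\item Over classical logic, the distributive operations that satisfy Rational
Monotonicity for single added sentences correspond bijectively to the connected
entrenchments on sets that satisfy a limit assumption (Theorem~\ref{rational}).
This carries the theorems of G\"ardenfors and Makinson~\cite{GM} and
Georgatos~\cite{G96} over to arbitrary premise sets without assuming deductivity.
\item Georgatos~\cite{G99} asks for a first-order property of an entrenchment on
sentences that is weaker than connectivity and makes its inference rational. We
give one that is necessary and sufficient (Proposition~\ref{question}).
\end{enumerate}

Section~\ref{s:ent} defines entrenchment on sets and relates it to earlier
orderings. Section~\ref{s:inf} defines maxiconsistent inference and proves
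soundness. Sections~\ref{s:dist} and~\ref{s:rat} contain the two completeness
proofs.

\section{Partial Entrenchment on Sets}\label{s:ent}

Fix a nonempty set $\cl$ of sentences and a compact Tarskian consequence
operation $\Cn$ on it. Thus $\Cn$ is inclusive, monotone and idempotent, and each
consequence of a set follows from a finite subset. Write $X\vdash Y$ for
$Y\subseteq\Cn(X)$, and $X\equiv Y$ for $\Cn(X)=\Cn(Y)$. Put
\[X\land Y=X\cup Y,\qquad X\lor Y=\Cn(X)\cap\Cn(Y).\]
Up to $\equiv$, these are the meet and the join for $\vdash$, with top
$\emptyset$ and bottom $\cl$. This lattice need not be distributive. We write
$\beta$ for $\{\beta\}$.

The logic is \emph{classical} if $\cl$ is closed under the Boolean connectives,
and $\Cn$ includes tautological consequence and satisfies the deduction theorem.
The lattice is then distributive, and on single sentences $\land$ and $\lor$
agree with the connectives up to $\equiv$. In this case a \emph{world} is a
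maximal consistent set, and $[X]$ is the set of worlds that include $X$.

A \emph{domain} is a family $\cd$ of subsets of $\cl$ that contains $\cl$ and all
finite sets and is closed under $\land$, $\lor$ and $\equiv$. Our main concern is
the \emph{full domain} $2^{\cl}$. In a classical logic there is also the
\emph{finitary domain}, consisting of the sets equivalent to one sentence. Set
variables in axioms and rules range over the domain under discussion.

\begin{defn}
A \emph{partial entrenchment} on $\cd$ is a binary relation $\leq$ on $\cd$ such
that:
\begin{enumerate}
\item if $X\leq Y$ and $Y\leq Z$, then $X\leq Z$; \hfill(Transitivity)
\item if $Y\vdash X$, then $X\leq Y$; \hfill(Dominance)
\item if $W\leq Z\land X$ and $W\leq Z\land Y$, then $W\leq Z\land(X\lor Y)$.
\hfill(Conjunction)
\end{enumerate}
It is \emph{continuous} if, in addition,
\begin{enumerate}
\item[4.] if $X\land Y_0\leq X$ for all finite $Y_0\subseteq Y$, then
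$X\land Y\leq X$. \hfill(Continuity)
\end{enumerate}
It is \emph{connected} if any two sets are comparable. We write $X<Y$ when
$X\leq Y$ and $Y\not\leq X$.
\end{defn}

The objects being compared are the \emph{denials} of sets, which the language may
be unable to express. So $X\leq Y$ is read:
\begin{quote}
whoever rules out $X$ must also rule out $Y$.
\end{quote}
Denying $X\lor Y$ amounts to denying both $X$ and $Y$, which explains the name of
the third axiom. Its case $Z=\emptyset$ is
\begin{equation}\label{plain}
W\leq X\ \text{ and }\ W\leq Y\quad\text{imply}\quad W\leq X\lor Y,
\end{equation}
and in a distributive lattice this case gives the others. Continuity says that if
each finite part of $Y$ can be added to $X$ with no loss of plausibility, then so
can $Y$. By Dominance and Transitivity, equivalent sets are interchangeable on
either side of $\leq$.

On the finitary domain of a classical logic, put
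\begin{equation}\label{dictionary}
\alpha\preceq\beta\quad\text{iff}\quad\{\neg\alpha\}\leq\{\neg\beta\}.
\end{equation}
The three axioms then say that $\preceq$ is transitive, that $\alpha\vdash\beta$
implies $\alpha\preceq\beta$, and that $\gamma\preceq\alpha$ and
$\gamma\preceq\beta$ imply $\gamma\preceq\alpha\land\beta$. These are the axioms
of~\cite{G99}. Continuity is automatic on this domain, by compactness.

\begin{exmp}\label{coin}
Take classical propositional logic with atoms $p_0,p_1,\dots$, regarded as tosses
of a fair coin, and let $\lambda$ be the resulting measure on worlds. Give $X$
rank $0$ if $\lambda[X]>0$, rank $1$ if $[X]$ is null but nonempty, and rank $2$
if $X$ is inconsistent. Let $X\leq Y$ mean that the rank of $X$ is at most that
of $Y$. The rank of $X\lor Y$ is the smaller of the two ranks, so $\leq$ is a
connected partial entrenchment on the full domain.

An agent who assumes a set $X$ of rank $0$ can still rule out every null set. She
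should conclude $\beta$ whenever $X\land\neg\beta$ is null, that is, whenever
$\beta$ is almost sure given $X$. The next section makes this precise and shows
that no preferential model gives the same conclusions.
\end{exmp}

Connected entrenchment is due to G\"ardenfors and Makinson (see~\cite{GM}).
Lindstr\"om and Rabinowicz~\cite{LR} dropped connectivity and introduced maximal
filters, and Rott~\cite{Rott} gave a different generalization.
Georgatos~\cite{G97} weakened the axioms further so as to cover weaker finitary
systems, and Bochman~\cite{Boc} developed a general theory of sceptical inference
from ordered families of theories. Infinite inputs to AGM revision are treated by
Zhang and Foo~\cite{ZF}, using a limit postulate.

Orderings of sets of worlds occur in the work of Friedman and Halpern~\cite{FH}
and Lehmann~\cite{Leh}. There the sets being ordered form a Boolean algebra, and
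a conditional is evaluated by comparing two disjoint sets. The difficulty in our
setting is that theories have no complements.

\section{Maxiconsistent Inference}\label{s:inf}

Let $\leq$ be a partial entrenchment on $\cd$. A \emph{filter} is a nonempty
family $F\subseteq\cd$ that is closed under $\lor$ and such that $X\in F$ and
$X\leq Y$ imply $Y\in F$. It is a collection of sets that can be ruled out
together. By Dominance, $X\in F$ and $Y\vdash X$ imply $Y\in F$. In particular
$\cl\in F$. Moreover,
\begin{equation}\label{side}
Z\land X\in F\ \text{ and }\ Z\land Y\in F\quad\text{imply}\quad
Z\land(X\lor Y)\in F,
\end{equation}
by Conjunction with $W=(Z\land X)\lor(Z\land Y)$.

By~\eqref{plain}, ${\uparrow}W=\{X\mid W\leq X\}$ is a filter, and the least
filter containing $D$ and including a filter $F$ is
\begin{equation}\label{generated}
\{X\mid W\lor D\leq X\text{ for some }W\in F\}.
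\end{equation}
By Zorn's lemma, a filter that omits $X$ extends to one that is maximal with this
property.

\begin{defn}
Let $\fmax(X)$ be the set of filters that are maximal among those omitting $X$.
For a filter $F$, write $X\vdash_F Y$ if
\[D\notin F\ \text{ implies }\ D\land Y\notin F,\qquad
\text{for all }D\in\cd\text{ with }D\vdash X.\]
The \emph{extensions} of $X$ are the sets $\{\beta\mid X\vdash_F\beta\}$ with
$F\in\fmax(X)$. \emph{Maxiconsistent inference} is defined by
\[X\sev Y\quad\text{iff}\quad X\vdash_F Y\text{ for all }F\in\fmax(X).\]
The set $C_\leq(X)=\{\beta\mid X\sev\beta\}$ is thus the intersection of the
extensions of $X$. It equals $\cl$ if there are none.
\end{defn}

So $Y$ follows from $X$ when, in the presence of $X$, adding $Y$ never turns an
open possibility into an excluded one. Defining consequence from incoherence in
this way is a known device; compare Brandom's incompatibility
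entailment~\cite{Bra}.

\begin{lem}\label{support}
Let $F$ be a filter.
\begin{enumerate}
\item If $X\vdash Y$ or $X\in F$, then $X\vdash_F Y$.
\item If $X'\vdash X$, $X\vdash_F Y$ and $Y\vdash Y'$, then $X'\vdash_F Y'$.
\item If $X\vdash_F Y$ and $X\land Y\vdash_F Z$, then $X\vdash_F Y\land Z$.
\item If $Z\land X\vdash_F V$ and $Z\land Y\vdash_F V$, then
$Z\land(X\lor Y)\vdash_F V$.
\item If the logic is classical, then $X\vdash_F\beta$ iff $X\land\neg\beta\in F$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), let $D\vdash X$. In the first case $D\land Y\equiv D$, and in the second
$D\in F$. For (2), note that $D\land Y\vdash D\land Y'$, so $D\land Y\notin F$
implies $D\land Y'\notin F$. For (3), apply the first hypothesis to $D$ and the
second to $D\land Y$.

For (4), let $D\vdash Z\land(X\lor Y)$ and $D\notin F$. Since
$D\equiv D\land(X\lor Y)$, by~\eqref{side} we may suppose that
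$D\land X\notin F$. Now $D\land X\vdash Z\land X$, so $D\land X\land V\notin F$,
and hence $D\land V\notin F$.

For (5), suppose $X\vdash_F\beta$ and take $D=X\land\neg\beta$. Then
$D\land\beta\equiv\cl\in F$, so $D\in F$. Conversely, suppose
$X\land\neg\beta\in F$, $D\vdash X$ and $D\land\beta\in F$. Then
$D\land\neg\beta\in F$, so $D\equiv(D\land\beta)\lor(D\land\neg\beta)\in F$.
\end{proof}

On the finitary domain, the map $F\mapsto F^\circ=\{\gamma\mid\{\neg\gamma\}\in
F\}$ matches our filters with the filters of the ordering $\preceq$
of~\eqref{dictionary}, the improper one included. The filter $F$ omits
$\{\alpha\}$ iff $\neg\alpha\notin F^\circ$. By Part~(5), $\alpha\vdash_F\beta$
iff $\beta\in\Cn(F^\circ\cup\{\alpha\})$. Hence on that domain our extensions and
our inference are exactly those of~\cite{G99}.

The second part of the next lemma eliminates the filters from the definition of
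inference. Its proof follows the usual elementwise description of an intersection
of maximal ideals.

\begin{lem}\label{bases}
\leavevmode
\begin{enumerate}
\item If $F\in\fmax(X)$, $D\vdash X$ and $D\notin F$, then $F\in\fmax(D)$, and
$W\lor D\leq X$ for some $W\in F$.
\item $X\sev Y$ if and only if, for all $W$ and all $D\vdash X$,
\[W\lor D\leq X\quad\text{implies}\quad W\lor(D\land Y)\leq X.\]
\item If $X\sev Y$, then $X\land Y\leq X$ and $\fmax(X)=\fmax(X\land Y)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), a filter omitting $D$ also omits $X$, which gives the first claim. The
filter~\eqref{generated} properly includes $F$ and therefore contains $X$, which
gives the second.

For (2), suppose $D\vdash X$ and $W\lor D\leq X$, but $W\lor(D\land Y)\not\leq X$.
Extend ${\uparrow}(W\lor(D\land Y))$ to some $F\in\fmax(X)$. Then $W$ and
$D\land Y$ belong to $F$. But $D\notin F$, since otherwise $W\lor D\in F$ and so
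$X\in F$. Thus $X\vdash_F Y$ fails.

Conversely, assume the condition, and let $F\in\fmax(X)$, $D\vdash X$ and
$D\notin F$. Take $W\in F$ as in (1). Then $W\lor(D\land Y)\leq X$, and as
$X\notin F$ we get $D\land Y\notin F$.

For (3), apply (2) with $W=\cl$ and $D=X$ to get $X\land Y\leq X$. Dominance
gives $X\leq X\land Y$. So the same filters omit $X$ and $X\land Y$.
\end{proof}

A relation $\ev$ on $\cd$ is \emph{preferential} if it satisfies the first seven
rules of Table~\ref{rules}. Following~\cite{FL}, an operation
$C\colon2^{\cl}\to2^{\cl}$ is \emph{distributive} if, for all $X$, $Y$, $Z$,
\begin{gather*}
X\subseteq C(X)=\Cn(C(X))=C(\Cn(X)),\\
Y\subseteq C(X)\quad\text{implies}\quad C(X\land Y)=C(X),\\
C(Z\land X)\cap C(Z\land Y)\subseteq C(Z\land(X\lor Y)).
\end{gather*}
These conditions restate the eight rules of the table. Indeed, Right Weakening
and Infinite And give $X\ev Y$ iff $Y\subseteq\{\beta\mid X\ev\beta\}$. So the
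equivalence
\begin{equation}\label{oprel}
X\ev Y\quad\text{iff}\quad Y\subseteq C(X)
\end{equation}
is a bijection between distributive operations and preferential relations on the
full domain that satisfy Infinite And.

\begin{thm}\label{sound}
For every partial entrenchment $\leq$ on a domain, $\sev$ is preferential. If the
domain is full and $\leq$ is continuous, then $\sev$ also satisfies Infinite And,
so that $C_\leq$ is distributive.
\end{thm}

\begin{proof}
Supraclassicality, Left Logical Equivalence, Right Weakening and And follow from
Lemma~\ref{support}(1)--(3). If $X\sev Y$, then $\fmax(X)=\fmax(X\land Y)$ by
Lemma~\ref{bases}(3). Cut and Cautious Monotonicity then follow from
Lemma~\ref{support}(2) and~(3).

For Or, assume the two premises and let $F\in\fmax(Z\land(X\lor Y))$. By
Lemma~\ref{bases}(1), either $Z\land X\in F$ or $F\in\fmax(Z\land X)$. In both
cases $Z\land X\vdash_F V$. Likewise $Z\land Y\vdash_F V$, and
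Lemma~\ref{support}(4) applies.

For Infinite And, suppose $X\sev\beta$ for all $\beta\in Y$. Then $X\sev Y_0$ for
every finite $Y_0\subseteq Y$. We verify the condition of Lemma~\ref{bases}(2).
Let $D\vdash X$, put
\[S=W\lor D,\qquad Q=W\lor(D\land Y),\]
and suppose $S\leq X$. We must show that $Q\leq X$.

Let $Q_0\subseteq Q$ be finite. By compactness there is a finite $Y_0\subseteq Y$
such that $R=W\lor(D\land Y_0)$ includes $Q_0$. Also $R\vdash S$, so
$S\land Q_0\leq R$ by Dominance. From $X\sev Y_0$ and Lemma~\ref{bases}(2) we get
$R\leq X\leq D$. Together with $R\leq W$ this gives $R\leq S$. Hence
$S\land Q_0\leq S$.

Continuity now yields $S\land Q\leq S$. Since $Q\vdash S$, we have
$Q\equiv S\land Q\leq S\leq X$.
\end{proof}

We turn to connected entrenchments, for which inference takes the form familiar
from~\cite{GM}.

\begin{lem}\label{conn}
Let the logic be classical and $\leq$ connected. If $\cl\leq X$, then
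$\fmax(X)=\emptyset$ and $C_\leq(X)=\cl$. Otherwise $F_X=\{Y\mid X<Y\}$ is the
only member of $\fmax(X)$, and
\[C_\leq(X)=\{\beta\mid X<X\land\neg\beta\}\neq\cl.\]
\end{lem}

\begin{proof}
If $\cl\leq X$, every filter contains $X$. Otherwise $F_X$ contains $\cl$ and is
upward closed. It is closed under $\lor$, because $Y\leq Y'$ implies
$Y\leq Y\lor Y'$. By connectivity, it includes every filter that omits $X$. The
formula now follows from Lemma~\ref{support}(5), and it excludes $\beta=\bot$.
\end{proof}

\begin{exmp}
Continuity cannot simply be dropped from Theorem~\ref{sound}. In the language of
Example~\ref{coin}, let $w$ be the world where all atoms hold, and $w_n$ the
world where only $p_n$ fails. Give $X$ rank $0$ if $[X]$ contains infinitely many
$w_n$, and rank $1$ otherwise. Comparison of ranks is a connected partial
entrenchment. By Lemma~\ref{conn}, $C_\leq(\emptyset)=w$ and $C_\leq(w)=\cl$. So
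$C_\leq$ is not distributive.
\end{exmp}

For connected entrenchments, however, a weaker condition suffices. Call a partial
entrenchment on the full domain \emph{stoppered} if
\[C_\leq(X)\leq X\qquad\text{for all }X.\]
This is a version of Lewis's limit assumption~\cite{Lew}. Continuous
entrenchments are stoppered, by Theorem~\ref{sound} and Lemma~\ref{bases}(3).
Over a classical logic, call an operation \emph{weakly rational} if it is
distributive and, for all sets $X$ and sentences $\beta$,
\[\neg\beta\notin C(X)\ \text{ implies }\ C(X)\subseteq C(X\land\beta).
\tag{Rational Monotonicity}\]

\begin{prop}\label{connsound}
If the logic is classical and $\leq$ is connected and stoppered, then $C_\leq$ is
weakly rational.
\end{prop}

\begin{proof}
Write $C$ for $C_\leq$. For Infinite And it suffices to show $X\sev C(X)$. Both
this and Rational Monotonicity are trivial if $\cl\leq X$, so assume otherwise.

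Let $D\vdash X$ and $D\notin F_X$. Then $D\leq X\leq D$, so $F_D=F_X$, and
$C(X)\subseteq C(D)$ by Lemma~\ref{support}(2). The case $D=X\land\beta$ gives
Rational Monotonicity. In general we obtain $C(D)\vdash D\land C(X)$, whence
$D\land C(X)\leq C(D)\leq D$. So $D\land C(X)\notin F_X$, as required.
\end{proof}

\begin{exmp}\label{nomodel}
By Lemma~\ref{conn}, the entrenchment of Example~\ref{coin} yields
\[C(X)=\begin{cases}
\{\beta\mid\lambda[X\land\neg\beta]=0\}&\text{if }\lambda[X]>0,\\
\Cn(X)&\text{otherwise.}\end{cases}\]
In the first case $[X]\setminus[C(X)]$ is a countable union of null sets. So the
entrenchment is stoppered, and $C$ is weakly rational.

Suppose $C$ were defined by a preferential model. This means that there is a set
of states labelled by worlds, with a preference relation, such that $C(X)$
consists of the sentences true at all minimal states satisfying $X$. Since
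$p_0\notin C(\emptyset)$, some state $s$ is minimal among all states and has a
label $v$ containing $\neg p_0$. Put $X=p_0\lor v$, so that
$[X]=[p_0]\cup\{v\}$. Then $s$ is minimal among the states satisfying $X$, and so
$p_0\notin C(X)$. But $\lambda[X]>0$ and $\lambda\{v\}=0$, a contradiction.

Nor can $C$ be obtained from an entrenchment on \emph{sentences} by intersecting
the theories $\Cn(G\cup X)$, for $G$ a maximal filter consistent with $X$.
Indeed, some maximal consistent filter $G$ would lie in a world $v$ containing
$\neg p_0$. It would remain maximal for $X=p_0\lor v$, and the same contradiction
follows.
\end{exmp}

We close the section with Georgatos's question. Let $\preceq$ be a partial
entrenchment on the sentences of a classical logic, as in~\eqref{dictionary}, and
let $\ev$ be its maxiconsistent inference. Define
\[\alpha\ll\beta\quad\text{iff}\quad\text{for all }\epsilon,\
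\epsilon\land\beta\preceq\alpha\text{ implies }\epsilon\preceq\alpha\land\beta.\]
The link between Rational Monotonicity and modularity is
standard~\cite{LM,Rott}. The point of the following statement is that $\ll$ is
first-order definable from an arbitrary partial entrenchment.

\begin{prop}\label{question}
The relation $\ev$ satisfies Rational Monotonicity if and only if, for all
$\alpha$, $\beta$, $\gamma$,
\[\alpha\ll\gamma\quad\text{implies}\quad\alpha\ll\beta\ \text{ or }\
\beta\ll\gamma.\]
\end{prop}

\begin{proof}
We first show that $\alpha\ll\beta$ iff $\beta$ lies in every $\preceq$-filter
that is maximal among those omitting $\alpha\land\beta$. If
$\epsilon\land\beta\preceq\alpha$ and $\epsilon\not\preceq\alpha\land\beta$, then
some such filter contains $\epsilon$, and it cannot contain $\beta$. Conversely,
if such a filter omits $\beta$, then by maximality it contains an $\epsilon$ with
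$\epsilon\land\beta\preceq\alpha\land\beta\preceq\alpha$, while
$\epsilon\not\preceq\alpha\land\beta$.

Since $(\neg\alpha\lor\neg\beta)\to\beta$ is equivalent to $\beta$, it follows
that $\alpha\ll\beta$ iff $\neg\alpha\lor\neg\beta\ev\beta$. So the condition in
the statement amounts to
\begin{equation}\label{modular}
\phi\lor\chi\ev\neg\chi\quad\text{implies}\quad
\phi\lor\psi\ev\neg\psi\ \text{ or }\ \psi\lor\chi\ev\neg\chi.
\end{equation}

Assume Rational Monotonicity and $\phi\lor\chi\ev\neg\chi$. Put
$\delta=\phi\lor\psi\lor\chi$. As $\psi\land\neg\chi\ev\neg\chi$, Or gives
$\delta\ev\neg\chi$. If $\delta\ev\neg(\psi\lor\chi)$ fails, Rational
Monotonicity gives $\psi\lor\chi\ev\neg\chi$. If it holds, then
$\delta\ev\phi\lor\psi$ and $\delta\ev\neg\psi$, and Cautious Monotonicity gives
$\phi\lor\psi\ev\neg\psi$.

Conversely, suppose $\phi\ev\chi$. Apply~\eqref{modular} to the triple $\phi$,
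$\phi\land\psi$, $\phi\land\psi\land\neg\chi$. Its hypothesis holds, and its two
alternatives give $\phi\ev\neg\psi$ and $\phi\land\psi\ev\chi$ respectively.
\end{proof}

Connected entrenchments give rational inference~\cite{G99}, so they satisfy this
condition. So does classical entailment, which is not connected in general.

\section{Reducing Distributive Inference to Partial Entrenchment}\label{s:dist}

Different entrenchments may have the same inference. As in~\cite{G99}, a further
axiom singles out one of them. A partial entrenchment is \emph{weakly
disjunctive} if
\[X\land Y\leq X\ \text{ and }\ X\land Z\leq X\quad\text{imply}\quad
X\land Y\land Z\leq X.\]
Under~\eqref{dictionary} this becomes Georgatos's Weak Disjunction. He shows that
it makes every extension a complete theory. The following proposition replaces
that fact when negation is absent.

\begin{prop}\label{prime}
Let $\leq$ be weakly disjunctive and $F\in\fmax(X)$. If $D\vdash X$ and
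$D'\vdash X$, and neither $D$ nor $D'$ is in $F$, then $D\land D'\notin F$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{bases}(1) to $D$ and to $D'$, and let $W\in F$ be the join of
the two sets obtained. Put
\[Q=W\lor D,\qquad Q'=W\lor D',\qquad S=W\lor X.\]
Then $Q\leq X$ and $Q\leq W$, so $Q\leq S$. Also $Q\vdash S$, so
$S\land Q\equiv Q\leq S$. The same holds for $Q'$. Weak Disjunction therefore
gives
\[Q\land Q'\leq S\leq X.\]
Now let $R=W\lor(D\land D')$. Each of $W\land W$, $W\land D'$, $D\land W$ and
$D\land D'$ entails $R$, and so lies above $R$ in $\leq$. Conjunction with $Z=W$
gives $R\leq W\land Q'$, and with $Z=D$ it gives $R\leq D\land Q'$. A third
application, with $Z=Q'$, gives $R\leq Q\land Q'$.

Hence $R\leq X$, so $R\notin F$. As $W\in F$, we conclude that
$D\land D'\notin F$.
\end{proof}

\begin{cor}\label{wd}
If $\leq$ is weakly disjunctive, then $X\sev Y$ iff $X\land Y\leq X$.
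\end{cor}

\begin{proof}
One direction is Lemma~\ref{bases}(3). For the other, let $X\land Y\leq X$ and
$F\in\fmax(X)$. Then $X\land Y\notin F$. If $D\vdash X$ and $D\notin F$,
Proposition~\ref{prime} gives $D\land Y\equiv D\land X\land Y\notin F$.
\end{proof}

The next definition adapts the translations of~\cite{G99}. The second of them is
the preorder of~\cite{KLM}, applied to sets.

\begin{defn}
For relations $\leq$ and $\ev$ on $\cd$, define $N(\leq)$ and $P(\ev)$ by
\begin{align*}
(X,Y)\in N(\leq)\quad&\text{iff}\quad X\land Y\leq X,\\
(X,Y)\in P(\ev)\quad&\text{iff}\quad X\lor Y\ev X.
\end{align*}
\end{defn}

\begin{lem}\label{inverse}
If $\leq$ is a partial entrenchment, then $P(N(\leq))$ equals $\leq$. If $\ev$ is
preferential, then $N(P(\ev))$ equals $\ev$.
\end{lem}

\begin{proof}
The pair $(X,Y)$ is in $P(N(\leq))$ iff $X\leq X\lor Y$. By Dominance,
Transitivity and~\eqref{plain}, this holds iff $X\leq Y$. The pair is in
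$N(P(\ev))$ iff $X\ev X\land Y$. By Supraclassicality, And and Right Weakening,
this holds iff $X\ev Y$.
\end{proof}

\begin{thm}\label{relations}
Let $\ev$ be a preferential relation on any domain. Then $P(\ev)$ is the unique
weakly disjunctive partial entrenchment whose maxiconsistent inference is $\ev$.
\end{thm}

\begin{proof}
Write $\leq$ for $P(\ev)$. By Cut, Cautious Monotonicity and Left Logical
Equivalence,
\begin{equation}\label{recip}
\text{if $X\ev Y$ and $Y\vdash X$, then $X$ and $Y$ have the same
$\ev$-consequences.}
\end{equation}

\emph{Dominance.} If $Y\vdash X$, then $X\lor Y\vdash X$, so $X\leq Y$.

\emph{Transitivity.} Suppose $X\lor Y\ev X$ and $Y\lor Z\ev Y$, and put
$T=X\lor Y\lor Z$. We have $X\ev X\lor Y$ and $Y\lor Z\ev X\lor Y$, so
$T\ev X\lor Y$ by Or. By~\eqref{recip}, $T\ev X$. Hence $T\ev X\lor Z$,
and~\eqref{recip} gives $X\lor Z\ev X$.

\emph{Conjunction.} Suppose $W\leq Z\land X$ and $W\leq Z\land Y$. Put
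\[S=(Z\land X)\lor(Z\land Y),\qquad T=Z\land(X\lor Y).\]
Or, with empty side premise, gives $W\lor S\ev W$. That is, $W\leq S$. Next,
$Z\land X\ev S$ and $Z\land Y\ev S$, so Or with side premise $Z$ gives $T\ev S$.
Since $S\vdash T$, we have $S\lor T\equiv T$, and so $S\leq T$. By Transitivity,
$W\leq T$.

\emph{Weak Disjunction.} By Lemma~\ref{inverse}, $X\land Y\leq X$ iff $X\ev Y$.
So this axiom is the rule And.

By Corollary~\ref{wd}, $\sev$ is $N(P(\ev))$, which is $\ev$. If $\leq'$ is any
weakly disjunctive partial entrenchment with maxiconsistent inference $\ev$, then
$N(\leq')$ is $\ev$ by the same corollary. So $\leq'$ is $P(\ev)$ by
Lemma~\ref{inverse}.
\end{proof}

On the finitary domain of classical propositional logic, this is the main theorem
of~\cite{G99}. On the full domain it leads to our main result.

\begin{thm}\label{main}
Let $\Cn$ be any compact Tarskian consequence operation on $\cl$. For an
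operation $C\colon2^{\cl}\to2^{\cl}$ the following are equivalent.
\begin{enumerate}
\item $C$ is distributive.
\item $C=C_\leq$ for a continuous partial entrenchment $\leq$ on $2^{\cl}$.
\item $C=C_\leq$ for a continuous, weakly disjunctive partial entrenchment $\leq$
on $2^{\cl}$.
\end{enumerate}
The entrenchment in (3) is unique. It is given by
\[X\leq Y\quad\text{iff}\quad X\subseteq C(\Cn(X)\cap\Cn(Y)),\]
and it is included in every entrenchment that satisfies (2).
\end{thm}

\begin{proof}
Clearly (3) implies (2), and (2) implies (1) by Theorem~\ref{sound}.

Assume (1), define $\ev$ by~\eqref{oprel}, and let $\leq$ be $P(\ev)$. This is
the displayed relation. By Theorem~\ref{relations} it is a weakly disjunctive
partial entrenchment with $C_\leq=C$. By Lemma~\ref{inverse}, $X\land Y\leq X$
iff $Y\subseteq C(X)$, and Continuity follows. This proves (3).

Now let $\leq'$ be continuous with $C_{\leq'}=C$. Its maxiconsistent inference
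satisfies Infinite And by Theorem~\ref{sound}, and so coincides with $\ev$. If
$\leq'$ is weakly disjunctive, it equals $\leq$ by Theorem~\ref{relations}. In
any case, $X\leq Y$ means $X\lor Y\ev X$, and then Lemma~\ref{bases}(3) gives
$X\leq'X\lor Y\leq'Y$.
\end{proof}

\section{Reducing Weakly Rational Inference to Connected Entrenchment}
\label{s:rat}

In this section the logic is classical and $C$ is a fixed weakly rational
operation. The entrenchment of Theorem~\ref{main} need not be connected, even for
$C=\Cn$. The finitary constructions of~\cite{GM,G96} do not apply directly
either, because our form of Rational Monotonicity allows only one sentence to be
added to the premises. We shall therefore compare two theories by first
strengthening them until they are equal or a single sentence tells them apart.

We work in the Stone space of worlds. Its closed sets are the sets $[X]$ and its
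clopen sets are the sets $[\beta]$. Disjoint closed sets can be separated by a
clopen set. We identify $X$, up to $\equiv$, with $[X]$. Then $\vdash$, $\land$,
$\lor$ and $\cl$ become $\subseteq$, $\cap$, $\cup$ and the empty set of worlds.
Put $\mu[X]=[C(X)]$. For closed $A$, $B$ and clopen $U$ we have:
\begin{enumerate}
\item[(M1)] $\mu A\subseteq A$, and $\mu A\subseteq B\subseteq A$ implies
$\mu B=\mu A$;
\item[(M2)] $\mu(A\cup B)\subseteq\mu A\cup\mu B$;
\item[(M3)] if $\mu A\cap U\neq\emptyset$, then $\mu(A\cap U)=\mu A\cap U$.
\end{enumerate}
The first two hold because $C$ is distributive. In (M3), the inclusion from left
to right is Rational Monotonicity. The other inclusion holds because
$\mu A\subseteq\mu(A\cap U)\cup(A\setminus U)$ by (M2).

A \emph{kernel} is a nonempty closed set $K$ with $\mu K=K$. By (M1), every
nonempty $\mu A$ is a kernel. A \emph{piece} of $K$ is a nonempty set $K\cap U$
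with $U$ clopen. By (M3), pieces of kernels are kernels. A family of kernels is
\emph{separated} if any two of its members are equal or disjoint. For separated
kernels $K$ and $M$, put
\[K\tle M\quad\text{iff}\quad K\subseteq\mu(K\cup M).\]

\begin{lem}\label{finite}
On a finite nonempty separated family $\cg$, the relation $\tle$ is a total
preorder, and $\mu(\bigcup\cg)$ is the union of the least members of $\cg$.
\end{lem}

\begin{proof}
Put $S=\mu(\bigcup\cg)$. It is nonempty, since otherwise (M1) would give
$\mu K=\emptyset$ for $K\in\cg$. For $\ch\subseteq\cg$, the set $\bigcup\ch$ is
the intersection of $\bigcup\cg$ with a clopen set. So by (M3),
\[\textstyle\mu(\bigcup\ch)=S\cap\bigcup\ch\qquad
\text{whenever $S$ meets $\bigcup\ch$.}\]
Taking $\ch=\{K\}$ shows that $S$ includes every member it meets. So $S$ is a
union of members. Taking $\ch=\{K,M\}$ shows that
\begin{equation}\label{least}
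\text{if $M\subseteq S$, then $M\tle K$, and $K\tle M$ iff $K\subseteq S$.}
\end{equation}
Hence a member is included in $S$ iff it stands in the relation $\tle$ to every
member. Applied to families with at most two members, this gives reflexivity and
totality.

For transitivity, let $K\tle M\tle N$ and apply the above to the family
$\{K,M,N\}$. By~\eqref{least}, $N\subseteq S$ implies $M\subseteq S$, and
$M\subseteq S$ implies $K\subseteq S$. At least one of the three is included in
$S$. So $K\subseteq S$, and $K\tle N$.
\end{proof}

\begin{lem}\label{pieces}
\leavevmode
\begin{enumerate}
\item Any kernels $K_1,\dots,K_n$, not necessarily distinct, have pieces
$K'_1,\dots,K'_n$ that form a separated family.
\item Let $K$, $M$ be separated kernels, and let $K'$, $M'$ be separated pieces
of $K$, $M$ respectively. Then $K\tle M$ iff $K'\tle M'$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), choose worlds $w_i\in K_i$, first for the finite $K_i$ and then for the
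infinite ones. For an infinite $K_i$, take a world not chosen before. Give the
distinct chosen worlds $w$ pairwise disjoint clopen neighbourhoods $U_w$, so
small that $U_w\cap K_i\subseteq\{w\}$ for every finite $K_i$. Put
$K'_i=K_i\cap U_{w_i}$. If $w_i\neq w_j$, then $K'_i$ and $K'_j$ are disjoint. If
$w_i=w_j$ with $i\neq j$, then both kernels are finite and $K'_i=K'_j=\{w_i\}$.

For (2), suppose first that $K=M$. Then $K'\cup M'$ is a piece of $K$, hence a
kernel, and both relations hold.

Now let $K$ and $M$ be disjoint. We can shrink one kernel at a time, so it
suffices to show that replacing $K$ by a piece $K'\neq K$ affects neither
$K\tle M$ nor $M\tle K$. The set $K''=K\setminus K'$ is also a piece, and
$K'\tle K''\tle K'$ because $\mu K=K$. Apply Lemma~\ref{finite} to
$\{K',K'',M\}$. We get $K\subseteq\mu(K\cup M)$ iff $K'$ is least, that is, iff
$K'\tle M$. Likewise $M\subseteq\mu(K\cup M)$ iff $M$ is least, that is, iff
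$M\tle K'$.
\end{proof}

\begin{lem}\label{total}
The relation $\tle$ extends to a total preorder on all kernels that agrees with
it on separated pairs and in which each kernel is equivalent to each of its
pieces.
\end{lem}

\begin{proof}
Given kernels $K$ and $M$, choose separated pieces $K'$ and $M'$, and declare
$K\tle M$ iff $K'\tle M'$.

To see that the choice is immaterial, let $K''$, $M''$ be a second choice. By
Lemma~\ref{pieces}, we can shrink the four pieces to a separated family without
changing either comparison. Then $K'$ and $K''$ are separated pieces of one
kernel, so they are equivalent by Lemma~\ref{pieces}(2). So are $M'$ and $M''$.
By Lemma~\ref{finite}, $K'\tle M'$ iff $K''\tle M''$.

A kernel is a piece of itself, so nothing changes on separated pairs. Any three
kernels have separated pieces, so totality and transitivity follow from
Lemma~\ref{finite}. Finally, to compare $K$ with a piece $K'$, we may use $K'$ as
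the chosen piece of both.
\end{proof}

\begin{thm}\label{rational}
Let the logic be classical. The map ${\leq}\mapsto C_\leq$ is a bijection from
the connected, stoppered partial entrenchments on $2^{\cl}$ onto the weakly
rational operations.
\end{thm}

\begin{proof}
By Proposition~\ref{connsound}, the map takes weakly rational values. Given a
weakly rational $C$, define for closed sets
\[A\leq B\quad\text{iff}\quad\mu B=\emptyset,\ \text{ or $\mu A$ and $\mu B$ are
nonempty and }\mu A\tle\mu B.\]
By Lemma~\ref{total} this is a total preorder. In it, $A$ is equivalent to
$\mu A$, and each kernel is equivalent to its pieces.

\emph{Dominance.} Let $B\subseteq A$. We may assume that $M=\mu B$ is nonempty.
Then $K=\mu A$ is nonempty by (M1). Choose separated pieces $K'=K\cap U$ and $M'$
of $K$ and $M$. Since $K\subseteq K\cup M'\subseteq A$, (M1) and (M2) give
\[K=\mu(K\cup M')=\mu\bigl((K'\cup M')\cup(K\setminus U)\bigr)
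\subseteq\mu(K'\cup M')\cup(K\setminus U).\]
So $K'\subseteq\mu(K'\cup M')$, which means that $A\leq B$.

\emph{Conjunction.} The lattice is distributive, so we need only~\eqref{plain}.
For this it suffices to show that $A\leq A\cup B$ or $B\leq A\cup B$. We may
assume that $K=\mu(A\cup B)$ is nonempty. If $K\subseteq A$, then
$A\leq K\leq A\cup B$. Otherwise, as $A$ is closed, $K$ has a piece $K'$ disjoint
from $A$. Then $K'\subseteq B$, and $B\leq K'\leq K\leq A\cup B$.

\emph{The operation is $C$.} We use Lemma~\ref{conn}. Let $A=[X]$. If
$\mu A=\emptyset$, then $\emptyset\leq A$ and $C_\leq(X)=\cl=C(X)$. Otherwise
$\emptyset\not\leq A$, and $\beta\in C_\leq(X)$ iff $B\not\leq A$, where
$B=A\setminus[\beta]$.

If $\beta\notin C(X)$, then $\mu B$ is a piece of $\mu A$ by (M3), so $B\leq A$.
If $\beta\in C(X)$, then either $\mu B=\emptyset$, or $\mu A$ and $\mu B$ are
disjoint kernels with $\mu(\mu A\cup\mu B)=\mu A$ by (M1). In both cases
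$B\not\leq A$. Thus $C_\leq=C$. Since $\mu A\leq A$, the entrenchment is
stoppered.

\emph{Uniqueness.} Let $\leq'$ be connected and stoppered, with $C_{\leq'}=C$.
Each $A$ is $\leq'$-equivalent to $\mu A$. By Lemma~\ref{conn}, the sets with
$\mu A=\emptyset$ form the top class of $\leq'$. If $K=[X]$ is a kernel with a
piece $K\cap[\beta]$, then $\neg\beta\notin C(X)$. So the piece is
$\leq'$-equivalent to $K$, again by Lemma~\ref{conn}.

By Lemma~\ref{pieces}(1), it therefore remains to compare disjoint kernels $K$
and $M$. Let $[X]=K\cup M$, and choose $\beta$ with $[X\land\beta]=K$. Then
$K\leq'M$ iff $K\leq'K\cup M$. By Lemma~\ref{conn}, this holds iff
$\neg\beta\notin C(X)$, that is, iff $\mu(K\cup M)$ meets $K$. By
Lemma~\ref{finite}, this means $K\tle M$. Hence $\leq'$ equals $\leq$.
\end{proof}

Stopperedness cannot be replaced by Continuity in this theorem. The entrenchment
of Example~\ref{coin} is not continuous, as $X=\emptyset$ and
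$Y=\{p_0,p_1,\dots\}$ show. Continuous entrenchments are stoppered, so by
uniqueness no connected continuous entrenchment yields the same operation.

That operation also fails deductivity. For $X=p_0\lor v$ as in
Example~\ref{nomodel}, we have $p_0\in C(X)$ but
$p_0\notin\Cn(X\cup C(\emptyset))$. So Theorem~\ref{rational} covers operations
outside the rational operations of~\cite{FL}, which are deductive by definition.

\end{document}
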